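# A Short Convergence Proof of the Proximal Point Method for Quasiconvex Locally Lipschitz Functions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Papa Quiroz and Oliveira on the proximal point method in which each step finds only a Clarke critical point of the regularized function. The objective is a proper, lower semicontinuous, locally Lipschitz and quasiconvex function on a Hadamard manifold, bounded from below. If the method does not stop and some point has a value no larger than those of all the iterates, then the iterates converge, and their limit is critical when the parameters $\lambda_k$ are bounded. We compute the Clarke derivative along geodesics with a common endpoint. The theorem then follows from one inequality, with no subdifferential calculus. The same proof replaces boundedness of the parameters by the sharp condition $\sum 1/\lambda_k=+\infty$.

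**Keywords:** Proximal point method, quasiconvexity, Clarke derivative, Hadamard manifolds.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in M} f(x), \tag{1.1}$$

where $M$ is a Hadamard manifold and $f:M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, locally Lipschitz, quasiconvex and bounded from below. Given $x^0\in M$ and parameters $\lambda_k>0$, Papa Quiroz and Oliveira, [14], studied the iteration

$$0\in\partial^\circ\left(f(\cdot)+(\lambda_k/2)d^2(\cdot,x^{k-1})\right)(x^k), \tag{1.2}$$

where $\partial^\circ$ is the Clarke subdifferential. The method stops if it reaches a critical point of $f$. Their main result, Theorem 4.4 of [14], states that an infinite sequence of iterates converges to a critical point provided that $\{\lambda_k\}$ is bounded and the set

$$U:=\{x\in M: f(x)\le \inf_{j\ge0} f(x^j)\} \tag{1.3}$$

is nonempty. The last condition holds, for instance, when (1.1) has a solution.

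For convex $f$ with a minimizer, Ferreira and Oliveira, [7], had proved convergence under the weaker condition

$$\sum_{k=1}^{+\infty}(1/\lambda_k)=+\infty; \tag{1.4}$$

see also Güler, [9], and Bačák, [3], for Hilbert and CAT(0) spaces. In the quasiconvex case, Goudou and Munier, [8], treated smooth functions, the paper [13] used the regular subdifferential, and Baygorrea et al., [4], introduced inexact methods.

The proof in [14] works with subgradients. It extracts a subgradient of $f$ from (1.2) by a sum rule, and obtains Fejér convergence from a subgradient criterion for quasiconvexity. It then shows that the steps tend to zero, transports test vectors from the limit to the iterates, and applies the upper semicontinuity of the Clarke derivative on the tangent bundle. The sum rule and the semicontinuity theorem are taken from Bento et al., [5, 6]. The later Euclidean multiobjective analysis of Apolinário et al., [1], uses the same kind of calculus.

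The argument closest to ours is due to Khatibzadeh and Mohebbi, [10], Lemma 3.3 and Theorem 3.4; see also Ohta, [12], Proposition 4.6. In [10], $x^k$ is compared with the points of a geodesic issuing from it, by means of the strong convexity of $d^2$. However, both papers require $x^k$ to be a global minimizer of the subproblem, and [10] also requires $f$ to be weakly convex. They do not cover (1.2), where even the decrease of $f(x^k)$ needs a proof.

Our observation is that this comparison also works for Clarke critical points, if the initial point of the geodesic varies while its endpoint $z$ stays fixed. The resulting slope $S_f(x,z)$ equals the Clarke derivative in the direction of $z$, and it satisfies

$$d^2(x^k,z)\le d^2(x^{k-1},z)+(2/\lambda_k)\,S_f(x^k,z)\qquad\text{for all } z\in M.$$

Three choices of $z$ give descent, convergence and criticality of the limit. We never select a subgradient, differentiate the distance or estimate the step lengths, and we quote no result of nonsmooth analysis. The proof needs only (1.4) in place of bounded parameters, an extension that we have not found in the literature for (1.2).

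Section 2 collects the geometric facts that we use. Section 3 expresses the Clarke derivative through $S_f$. Section 4 proves the convergence theorem, and Section 5 concludes.

## 2 Some Basic Facts on Hadamard Manifolds

Throughout, $M$ is a Hadamard manifold, that is, a complete, simply connected, finite dimensional Riemannian manifold of nonpositive sectional curvature. Its distance is denoted by $d$. The following classical facts are the only results that we quote.

**Theorem 2.1** *Closed bounded subsets of $M$ are compact. The map $\exp:TM\to M$ is smooth, each $\exp_p:T_pM\to M$ is a diffeomorphism, and $\exp_p^{-1}a$ depends continuously on $(p,a)$. Moreover, $\|\exp_p^{-1}a\|=d(p,a)$ and*

$$\|\exp_p^{-1}a-\exp_p^{-1}b\|\le d(a,b)\qquad\text{for all } p,a,b\in M. \tag{2.5}$$

**Proof.** These are the Hopf–Rinow and Cartan–Hadamard theorems and the comparison law of cosines. See Sakai, [15], in particular Theorem 4.1, page 221, and Proposition 4.5, page 223. ∎

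We write $\gamma_{q,z}(t):=\exp_q(t\exp_q^{-1}z)$, $t\in[0,1]$, for the geodesic from $q$ to $z$. We use (2.5) through the well-known strong convexity of $d^2$.

**Proposition 2.1** *For all $q,y,z\in M$ and $t\in[0,1]$,*

$$d^2(\gamma_{q,z}(t),y)\le(1-t)d^2(q,y)+t\,d^2(z,y)-t(1-t)d^2(q,z). \tag{2.6}$$

**Proof.** Put $p=\gamma_{q,z}(t)$, $u=\gamma_{q,z}'(t)$ and $w=\exp_p^{-1}y$. Then $\exp_p^{-1}q=-tu$, $\exp_p^{-1}z=(1-t)u$ and $\|u\|=d(q,z)$. Apply (2.5) to the two norms on the right of the identity

$$\|w\|^2+t(1-t)\|u\|^2=(1-t)\|w+tu\|^2+t\|w-(1-t)u\|^2.\qquad∎$$

**Definition 2.1** *Let $f:M\to\mathbb R\cup\{+\infty\}$ be proper, that is, $\operatorname{dom}f:=\{x:f(x)<+\infty\}\neq\emptyset$. We call $f$ locally Lipschitz if it is finite and Lipschitz on a ball around each point of $\operatorname{dom}f$. We call $f$ quasiconvex if $f(\gamma_{q,z}(t))\le\max\{f(q),f(z)\}$ for all $q,z\in M$ and $t\in[0,1]$.*

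## 3 Clarke Derivative on Hadamard Manifolds

In this section $f$ is any proper locally Lipschitz function. We start from the definition used in [6, 14].

**Definition 3.1** *The Clarke derivative of $f$ at $x\in\operatorname{dom}f$ in the direction $v\in T_xM$ is*

$$f^\circ(x,v):=\limsup_{q\to x,\ t\downarrow0}\frac{f(\exp_q tV(q))-f(q)}{t},\qquad V(q):=(D\exp_x)_{\exp_x^{-1}q}\,v. \tag{3.7}$$

*The Clarke subdifferential $\partial^\circ f(x)$ consists of the $w\in T_xM$ with $\langle w,v\rangle\le f^\circ(x,v)$ for all $v$. It is empty outside $\operatorname{dom}f$. A point $x$ is critical if $0\in\partial^\circ f(x)$.*

Taking $q=x$ in (3.7) shows that every local minimizer in $\operatorname{dom}f$ is critical.

**Definition 3.2** *The slope of $f$ at $x\in\operatorname{dom}f$ towards $z\in M$ is*

$$S_f(x,z):=\limsup_{q\to x,\ t\downarrow0}\frac{f(\gamma_{q,z}(t))-f(q)}{t}. \tag{3.8}$$

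**Remark 3.1** The quotient in (3.8) does not involve $x$, and all its geodesics end at $z$. This makes two properties immediate.

**a.** *The function $S_f(\cdot,z)$ is upper semicontinuous on $\operatorname{dom}f$.* Indeed, if the quotient is at most $c$ for all small $t$ and all $q$ in an open ball, then $S_f(\cdot,z)\le c$ on that ball.

**b.** *If $f$ is quasiconvex and $f(z)<f(x)$, then $S_f(x,z)\le0$.* Indeed, for $q$ near $x$ we have $f(z)<f(q)$, and hence $f(\gamma_{q,z}(t))\le f(q)$.

In linear spaces, the subgradient form of **b** is a known property of quasiconvex functions; see Aussel, [2]. The next lemma rests on the familiar fact that a Lipschitz difference quotient ignores perturbations of order $o(t)$. A related statement for retractions appears in [11], Section 4.1.

**Lemma 3.1** *For $x\in\operatorname{dom}f$ and $z\in M$ we have $S_f(x,z)=f^\circ(x,\exp_x^{-1}z)$. In particular, $x$ is critical if and only if $S_f(x,z)\ge0$ for all $z\in M$.*

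**Proof.** Let $v=\exp_x^{-1}z$, let $V$ be as in (3.7), and put $W(q)=\exp_q^{-1}z$. Both vector fields are continuous and equal $v$ at $x$. Let $L$ be a Lipschitz constant of $f$ near $x$, and let $C$ bound $\|(D\exp_q)_a\|$ on the compact set $\{(q,a)\in TM: d(q,x)\le1,\ \|a\|\le1\}$. For $q$ near $x$ and small $t>0$,

$$\frac{|f(\exp_q tV(q))-f(\exp_q tW(q))|}{t}\le LC\,\|V(q)-W(q)\|.$$

The right side tends to $0$ as $q\to x$, so the upper limits (3.7) and (3.8) agree. The last assertion follows because $\exp_x^{-1}$ maps $M$ onto $T_xM$. ∎

## 4 Proximal Point Method on Hadamard Manifolds

The algorithm and the assumptions are those of [14].

**PPM Algorithm**

**Initialization:** Choose $x^0\in M$ and positive numbers $\lambda_1,\lambda_2,\dots$

**Main Steps:** For $k=1,2,\dots$, stop if $x^{k-1}$ is a critical point of $f$. Otherwise, let $x^k$ be any critical point of

$$F_k:=f+(\lambda_k/2)\,d^2(\cdot,x^{k-1}).$$

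**Assumption A.** The function $f$ is proper, locally Lipschitz and bounded from below.

**Assumption B.** The function $f$ is quasiconvex and lower semicontinuous on $M$.

Each $F_k$ is locally Lipschitz and has the same domain as $f$. Thus $x^k\in\operatorname{dom}f$ for $k\ge1$, while $f(x^0)=+\infty$ is allowed.

**Proposition 4.1** *Under assumptions A and B, every step of the algorithm can be carried out.*

**Proof.** The function $F_k$ is proper, and its sublevel sets are closed and bounded, hence compact. It therefore has a minimizer, which is a critical point. ∎

**Lemma 4.1** *Under assumption A, every iterate $x^k$ with $k\ge1$ satisfies*

$$d^2(x^k,z)\le d^2(x^{k-1},z)+(2/\lambda_k)\,S_f(x^k,z)\qquad\text{for all } z\in M. \tag{4.9}$$

**Proof.** By (2.6) with $y=x^{k-1}$, after discarding the term $-t\,d^2(q,y)$, we have for $q\in\operatorname{dom}f$ and $0<t\le1$

$$\frac{F_k(\gamma_{q,z}(t))-F_k(q)}{t}\le\frac{f(\gamma_{q,z}(t))-f(q)}{t}+\frac{\lambda_k}{2}\Big(d^2(x^{k-1},z)-(1-t)\,d^2(q,z)\Big).$$

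Take upper limits as $q\to x^k$ and $t\downarrow0$. The left side gives $S_{F_k}(x^k,z)$, which is nonnegative by Lemma 3.1 applied to $F_k$. The right side gives $S_f(x^k,z)+(\lambda_k/2)\big(d^2(x^{k-1},z)-d^2(x^k,z)\big)$. ∎

If the algorithm stops, its last iterate is critical. The main theorem covers the other case.

**Theorem 4.1** *Suppose that assumptions A and B hold and that the algorithm does not stop. Let $U$ be the set (1.3).*

**a.** *The sequence $\{f(x^k)\}$ is strictly decreasing.*

**b.** *If $U\ne\emptyset$, then $\{x^k\}$ converges to a point $\bar x\in U$.*

**c.** *If $U\neq\emptyset$ and $\sum_k 1/\lambda_k=+\infty$, then $0\in\partial^\circ f(\bar x)$. The condition on the sum holds, in particular, when $\{\lambda_k\}$ is bounded.*

**Proof.** No iterate is a critical point of $f$. By (4.9) and Remark 3.1b, for every $k\ge1$,

$$f(z)<f(x^k)\quad\Longrightarrow\quad d(x^k,z)\le d(x^{k-1},z). \tag{4.10}$$

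**a.** Suppose that $f(x^{k-1})\le f(x^k)$. Then $x^{k-1}$ lies in $\operatorname{dom}f$ and, not being critical, is not a local minimizer. So there are points $z$ arbitrarily close to $x^{k-1}$ with $f(z)<f(x^{k-1})\le f(x^k)$. Letting $z\to x^{k-1}$ in (4.10) gives $x^k=x^{k-1}$. Now (4.9) says that $S_f(x^k,z)\ge0$ for all $z$. By Lemma 3.1, $x^k$ is critical, a contradiction.

**b.** Every $z\in U$ satisfies $f(z)\le f(x^{k+1})<f(x^k)$ for all $k$, so $\{d(x^k,z)\}$ is nonincreasing by (4.10). Hence $\{x^k\}$ is bounded and has a cluster point $\bar x$. By **a** and lower semicontinuity, $\bar x\in U$. Thus $\{d(x^k,\bar x)\}$ is nonincreasing and has a subsequence tending to $0$, so $x^k\to\bar x$.

**c.** Suppose that $\bar x\in U\subset\operatorname{dom}f$ is not critical. By Lemma 3.1 there are $z\in M$ and $c>0$ with $S_f(\bar x,z)<-c$. By Remark 3.1a there is $N$ such that $S_f(x^k,z)\le-c$ for all $k>N$. Summing (4.9) over these $k$ gives

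$$2c\sum_{k>N}(1/\lambda_k)\le d^2(x^N,z)<+\infty,$$

a contradiction. ∎

**Remark 4.1** Part **b** is the standard Fejér argument, also used in [14]. With $f(z)-f(x^k)$ in place of $S_f(x^k,z)$, inequality (4.9) and its summation are classical for convex functions; see [3, 7, 9]. Approximation by points of strictly smaller value, as in part **a**, also occurs in the proof of Proposition 3.4.1 of [1].

**Remark 4.2** If $U=\emptyset$, then $f(x)>\inf_j f(x^j)$ for every $x$, so part **a** gives $f(x^k)\to\inf_M f$. Any cluster point would belong to $U$, and therefore $d(x^0,x^k)\to+\infty$. This happens for $f(x)=e^x$ on $\mathbb R$, so the hypothesis $U\neq\emptyset$ cannot be removed.

**Remark 4.3** Condition (1.4) cannot be weakened. If $s=\sum_k1/\lambda_k$ is finite, take $f(x)=|x|$ on $\mathbb R$ and $x^0=s+1$. The iterates $x^k=x^{k-1}-1/\lambda_k$ converge to $1$, which is not critical.

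**Remark 4.4** Lemma 4.1 of [14] asserts, for quasiconvex locally Lipschitz $f$, that $g\in\partial^\circ f(x)$ and $\langle g,\exp_x^{-1}z\rangle>0$ imply $f(x)<f(z)$. The strict inequality can fail at a critical point. For $f(x)=\max\{-1,\min\{x,0\}\}$ on $\mathbb R$ we have $1\in\partial^\circ f(0)=[0,1]$, but $f(0)=f(1)$. The proof above does not use that lemma, and confirms that the main theorem of [14] holds as stated.

## 5 Conclusion

Once the Clarke derivative is computed along geodesics with a fixed endpoint, the convergence theorem of [14] follows from the single inequality (4.9), and bounded parameters can be replaced by (1.4). Apart from Lemma 3.1, which identifies the two notions of critical point, the argument uses only two properties of $M$: inequality (2.6) and the compactness of closed balls. Theorem 4.1 therefore also holds in every CAT(0) space with compact closed balls, if a critical point of a locally Lipschitz function $h$ is defined there by $S_h(x,\cdot)\ge0$.
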